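# ORDER-OPTIMAL CONVERGENCE BALLS OF THE INEXACT GAUSS-NEWTON METHOD FOR SINGULAR EQUATIONS OF CONSTANT RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George gave a local convergence theorem for the inexact Gauss-Newton method applied to singular equations. We show that one of its hypotheses forces the derivative to be injective, and we remove that hypothesis together with the majorant condition. For continuously differentiable systems of constant rank, a convex center-majorant condition at one least squares solution then gives a convergence radius, possibly zero, for an arbitrary sequence of forcing terms. For zero-residual problems this radius is the best possible up to an absolute factor, for every center-majorant function and every forcing sequence. For constant forcing terms, with nonzero residuals allowed, we find the exact distance up to which the solution set attracts the iterates uniformly over the class.

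**Keywords.** Inexact Gauss-Newton method; Local convergence; Nonisolated solution; Center-majorant function; Convergence ball.

## 1. Introduction

Models with redundant parameters or dependent constraints lead to equations

$$F(x)=0, \tag{1.1}$$

where $F:D\subset\mathbb R^j\to\mathbb R^m$ is continuously differentiable and $F'$ need be neither injective nor surjective. The zeros of $F'(\cdot)^\dagger F(\cdot)$, where $\dagger$ denotes the Moore-Penrose inverse, are called least squares solutions. They can be approximated by the inexact Gauss-Newton method

$$x_{n+1}=x_n+s_n,\qquad s_n=-F'(x_n)^\dagger\,(F(x_n)-r_n),\qquad n=0,1,2,\dots \tag{1.2}$$

Following Dembo, Eisenstat and Steihaug [7], the residuals $r_n$ are controlled by forcing terms $\lambda_n\ge0$. We consider the control of Ypma [14],

$$\|F'(x_n)^\dagger r_n\|\le\lambda_n\|F'(x_n)^\dagger F(x_n)\|, \tag{1.3}$$

and the control

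$$\|F'(x_n)^\dagger\|\,\|F'(x_n)\|\,\|r_n\|\le\lambda_n\|F(x_n)\|. \tag{1.4}$$

The latter is the one used in the proof of [1, Theorem 3.1], with the condition number absorbed into $\lambda_n$.

The exact method for rank-deficient systems goes back to Ben-Israel [5]. For derivatives of constant rank it was analyzed by Dedieu and Kim [6] in the analytic case, and by Xu and Li [13] and Li, Hu and Wang [11] under generalized Lipschitz conditions. Zeng [15] treated a rank-truncated version at nonisolated zeros. Inexact versions were studied by Ferreira, Gonçalves and Oliveira [9] and Gonçalves [10] for injective derivatives, and by Bao et al. [3, 4] for underdetermined systems.

The work closest to ours is that of Argyros and George [1], which builds on Zhou [16]; see also [2]. Theorem 3.1 of [1] asserts convergence to a zero $x^*$ when $\sup_n\lambda_n<1$. It assumes a rank condition, a center-majorant condition, a majorant condition

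$$\|F'(x^*)^\dagger\|\,\|F'(x)-F'(x^*+\varsigma(x-x^*))\|\le h'(\|x-x^*\|)-h'(\varsigma\|x-x^*\|),\quad \varsigma\in[0,1], \tag{1.5}$$

and, for some $\theta<1$ and all $x$ near $x^*$,

$$\|[I-F'(x)^\dagger F'(x)](x-x^*)\|\le\theta\|x-x^*\|. \tag{1.6}$$

Proposition 2.2 below shows that (1.6) holds only if $F'(x^*)$ is injective. That theorem therefore covers no nonisolated solution.

In this study we keep only the rank condition and the center-majorant condition. We drop (1.5), (1.6) and the bound on the forcing terms, and we let $x^*$ be a least squares solution. The limit of the iterates may now differ from $x^*$. The results are as follows.

- An explicit pair of scalar sequences defines a number $\rho\ge0$, and the method converges from the ball of radius $\rho/14$ (Theorem 3.1).
- If $F(x^*)=0$, no radius above $3\rho$ is valid for the whole class, whatever the forcing sequence and the center-majorant function (Theorem 3.2).
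- For constant forcing terms we give a simpler radius, and the exact distance from $x^*$ up to which solutions attract uniformly over the class (Theorems 3.3 and 3.4). Under a center-Lipschitz condition with constant $L_0$ on the ball of radius $1/L_0$, this determines the optimal radius within a factor $5$.

To our knowledge, such two-sided bounds were not previously known for nonisolated solutions.

Section 2 contains the hypotheses and the scalar sequences. The results are stated in Section 3 and proved in Section 4. Examples and concluding comments follow in Sections 5 and 6.

## 2. Preliminaries

Norms are Euclidean or spectral, and $U(x,t)$ is the open ball with center $x$ and radius $t$. Let $R>0$, and let $\omega:[0,R]\to[0,1]$ be continuous, convex and strictly increasing, with $\omega(0)=0$. In the notation of [1], $\omega=g'+1$, restricted to the range where $g'\le0$. We often use the fact that $\omega(t)/t$ is nondecreasing. Put

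$$\zeta(\eta)=\max\{t\in[0,R]:\omega(t)\le\eta\},\qquad\eta\ge0 .$$

Let $F$ be continuously differentiable on $D=U(x^*,R)$, with $A=F'(x^*)\ne0$. Write $\beta=\|A^\dagger\|$ and $c=\beta\|F(x^*)\|$. The following conditions (H) are assumed throughout:

- **(H1)** $A^\dagger F(x^*)=0$;
- **(H2)** $\operatorname{rank}F'(x)\le\operatorname{rank}A$ for $x\in D$;
- **(H3)** $\beta\|F'(x)-A\|\le\omega(\|x-x^*\|)$ for $x\in D$.

Each residual $r_n$ must satisfy (1.3). If $c=0$, it may satisfy (1.4) instead. Let

$$Z=\{z\in D: F(z)=F(x^*),\ F'(z)^\dagger F(z)=0\}.$$

For $c=0$ this is the zero set of $F$.

We say that *the method converges from $x_0$* if, for every permitted choice of residuals, the iterates stay in $D$ and tend to a point of $Z$. Given $\omega$, $c$ and $\{\lambda_n\}$, the *optimal radius* $r_{\rm opt}$ is the largest $r\in[0,R]$ such that the method converges from every point of $U(x^*,r)$, for every $F$ satisfying (H), in any dimensions.

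Let $P=A^\dagger A$ and $Q=I-P$. These are the orthogonal projections onto $(\ker A)^\perp$ and $\ker A$. We need some standard perturbation bounds.

**Lemma 2.1.** *Let $\operatorname{rank}J\le\operatorname{rank}A$ and $\beta\|J-A\|\le\varepsilon<1$. Then $\operatorname{rank}J=\operatorname{rank}A$, $\ker(A^\dagger J)=\ker J$, and*

$$\|A^\dagger(I-JJ^\dagger)\|\le\beta\varepsilon .$$

*Moreover, every $p\perp\ker J$ satisfies $\|A^\dagger Jp\|\ge(1-\varepsilon)\|p\|$ and $\|Qp\|\le\varepsilon\|p\|$.*

**Proof.** The matrix $B=A^\dagger J$ maps into $\operatorname{im}P$, and $\|B-P\|\le\varepsilon$. Hence $\|B^Ty-y\|\le\varepsilon\|y\|$ for $y\in\operatorname{im}P$. So $B$ has the rank of $A$, and its nonzero singular values are at least $1-\varepsilon$. Since $\ker J\subset\ker B$, the rank assumption gives $\ker J=\ker B$. This proves the claims on the rank, the kernel and $\|Bp\|$.

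A nonzero $p\perp\ker J$ equals $B^Ty$ for some $y\in\operatorname{im}P$. As $\|p-y\|\le\varepsilon\|y\|$, the sine of the angle between $p$ and $y$ is at most $\varepsilon$. Thus $\|Qp\|\le\varepsilon\|p\|$. The remaining bound follows from

$$A^\dagger(I-JJ^\dagger)=A^\dagger(A^\dagger)^T(A-J)^T(I-JJ^\dagger).\qquad\square$$

**Proposition 2.2.** *If (1.6) holds near $x^*$ with $\theta<1$, then $A$ is injective.*

**Proof.** Suppose that $y\in\ker A$ is a unit vector. Put $J=F'(x^*+ty)$ and $p=J^\dagger Jy$. By Lemma 2.1,

$$\|p\|^2=\langle p,y\rangle=\langle Qp,y\rangle\le\omega(t)\|p\|.$$

Hence $\theta\ge\|y-p\|\ge1-\omega(t)$ for all small $t>0$, which is impossible. $\square$

Define

$$\alpha=c\,\omega(R)/R,\qquad \mu_n=(1+\lambda_n)(1+\alpha)-1 .$$

Thus $\mu_n=\lambda_n$ when $c=0$. For $t>0$ let $u_0=v_0=t$ and, as long as $u_n+v_n<R$, let

$$w_n=(1+\mu_n)\,\omega(u_n+v_n)\,v_n,\qquad u_{n+1}=u_n+w_n,\qquad v_{n+1}=\mu_nv_n+w_n. \tag{2.1}$$

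The sequence $\{v_n\}$ will control the error across the solution set, and $\{u_n\}$ the drift along it.

Call $t$ *admissible* if $u_n+v_n<R$ for all $n$. Let $\rho$ be the supremum of the admissible numbers, with $\rho=0$ if there are none. The recursion is monotone, so every $t\in(0,\rho)$ is admissible. For admissible $t$,

$$\omega(t)\sum_nv_n\le\sum_nw_n\le R. \tag{2.2}$$

The next lemma estimates $\rho$. Empty products equal $1$.

**Lemma 2.3.** *(a) If $M=\sum_{n\ge0}\prod_{k<n}(\mu_k+(1+\mu_k)\eta)$ is finite for some $\eta>0$, then $\rho\ge\zeta(\eta)/(2M)>0$.*

*(b) If $\mu_n\le1$ for all $n$, then $\zeta(\delta)/8\le\rho\le2\zeta(\delta)$, where*

$$\delta=\max\Big\{\eta\ge0:\ \sum_{n\ge0}\eta\prod_{k<n}(\mu_k+\eta)\le1\Big\}. \tag{2.3}$$

**Proof.** (a) Let $2Mt<\zeta(\eta)$. If $u_k+v_k<\zeta(\eta)$ for $k<n$, then $\sum_{k\le n}v_k\le Mt$. Since $w_k\le v_{k+1}$, also $u_n\le Mt$. Thus $u_n+v_n<\zeta(\eta)$, and $t$ is admissible by induction.

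(b) The maximum in (2.3) exists by monotone convergence. Let $8t<\zeta(\delta)$ and $\pi_n=\prod_{k<n}(\mu_k+\delta)$. From $\pi_{n+1}\le\pi_n+\delta\pi_n$ we get $\pi_n\le2$. If $u_k+v_k\le4t$ for $k<n$, then for these $k$

$$(1+\mu_k)\,\omega(u_k+v_k)\le2\omega(4t)\le\omega(8t)\le\delta .$$

Hence $v_k\le\pi_kt$ for $k\le n$, and $u_n\le t+t\sum_k\delta\pi_k\le2t$. So $u_n+v_n\le4t$, and $t$ is admissible.

Conversely, let $t$ be admissible. Put $\gamma=\omega(t)$, $y_n=v_n/t$, and now $\pi_n=\prod_{k<n}(\mu_k+\gamma)$. We have $\gamma(1+y_n)\le\omega(u_n+v_n)\le1$. Therefore $y_{n+1}\ge(\mu_n+\gamma+\gamma y_n)y_n$, and

$$\frac{\pi_n}{y_n}-\frac{\pi_{n+1}}{y_{n+1}}\ge\frac{\gamma\pi_n}{\mu_n+\gamma+\gamma y_n}\ge\frac\gamma2\,\pi_n .$$

Summation gives $\sum_n(\gamma/2)\pi_n\le1$. Hence $\omega(t/2)\le\gamma/2\le\delta$, that is, $t\le2\zeta(\delta)$. $\square$

## 3. Local Convergence

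The first theorem places no prior bound on the forcing terms.

**Theorem 3.1.** *Assume (H). Let $0<t<\rho$ and $\|x_0-x^*\|\le t/14$. Then the iterates (1.2) stay in $U(x^*,R/9)$ and converge to a point $z\in Z$. With $\{v_n\}$ given by (2.1),*

$$\|x_{n+1}-x_n\|\le\frac{v_n+v_{n+1}}{14},\qquad\|x_n-z\|\le\frac17\sum_{k\ge n}v_k,\qquad n=0,1,2,\dots \tag{3.1}$$

For zero-residual problems, only the numerical factor in this radius can be improved.

**Theorem 3.2.** *Let $c=0$. For every $\omega$ as in Section 2 and every sequence $\{\lambda_n\}\subset[0,\infty)$,*

$$\rho/14\le r_{\rm opt}\le3\rho .$$

*In particular, if $\lambda_n\le1$ for all $n$, then $\zeta(\delta)/112\le r_{\rm opt}\le6\zeta(\delta)$, with $\delta$ given by (2.3).*

Under a uniform bound on the forcing terms, better constants and a linear rate are available.

**Theorem 3.3.** *Assume (H), $\lambda_n\le\lambda$ for all $n$, and $\Delta:=2-(1+\lambda)(1+\alpha)>0$. If $\|x_0-x^*\|<\frac59\zeta(\Delta/8)$, then the iterates stay in $D$ and converge to a point $z\in Z$, with*

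$$\|x_n-z\|\le\frac8\Delta\Big(1-\frac\Delta4\Big)^n\|x_0-x^*\|. \tag{3.2}$$

*If in addition $c=0$, then*

$$\|x_{n+1}-z\|\le\big(\limsup_k\lambda_k+o(1)\big)\|x_n-z\|\qquad(n\to\infty). \tag{3.3}$$

For starting points close to the solution set, the threshold can be found exactly.

**Theorem 3.4.** *Let $\lambda_n=\lambda$ for all $n$, and let $\omega'(0)$ be the right derivative of $\omega$ at $0$. Put*

$$\Delta_0=2-(1+\lambda)(1+c\,\omega'(0)),\qquad\varepsilon_*=\frac{\max\{\Delta_0,0\}}{4-\Delta_0},\qquad t_*=\zeta(\varepsilon_*).$$

*(a) Let $0<t<t_*$. There is $d>0$, depending only on $\omega,c,\lambda,t$, such that for every $F$ satisfying (H) the method converges from every $x_0$ with $\|x_0-x^*\|\le t$ and $\operatorname{dist}(x_0,Z)\le d$.*

*(b) Let $t_*<t<R$ and $d>0$. There are a smooth $F$ of rank one satisfying (H), a point $x_0$ with $\|x_0-x^*\|=t$ and $\operatorname{dist}(x_0,Z)\le d$, and residuals satisfying (1.3), such that the iterates alternate between two distinct points.*

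*In particular, $r_{\rm opt}\le t_*$.*

For linear $\omega$ we have $\Delta=\Delta_0$, and the last two theorems give the following.

**Corollary 3.5.** *Let $\omega(t)=L_0t$, $R=1/L_0$, $\lambda_n=\lambda$ and $\Delta=2-(1+\lambda)(1+cL_0)$. If $\Delta\le0$, then $r_{\rm opt}=0$. If $\Delta>0$, then*

$$\frac{5\Delta}{72L_0}\le r_{\rm opt}\le\frac{\Delta}{(4-\Delta)L_0},$$

*and the two bounds differ by a factor less than $5$.*

**Remark 3.6.** (a) The upper bounds are proved with maps $\widetilde F$ of two variables and rank one. Passing to $(x,x',x'')\mapsto(\widetilde F(x),x',0)$ shows that they hold for any fixed dimensions and rank with $1\le\operatorname{rank}A<j$, provided that $\operatorname{rank}A<m$ when $c>0$.

(b) With majorant constant $L$, center constant $L_0$ and $\theta=0$, the radius in [1] is $2(1-\lambda)/(L+2L_0)$. For injective systems satisfying (1.5), it can exceed the lower bound of Corollary 3.5, by a factor less than $15$. It is smaller than that bound when $L\ge27L_0$. Example 5.4 shows that it cannot be retained for nonisolated solutions, even under (1.5).

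## 4. Proofs

Translating $x$ and multiplying $F$ and $r_n$ by $\beta$, we may assume that $x^*=0$ and $\beta=1$. Put

$$G(x)=A^\dagger F(x)=Px+e(x).$$

Then $e(0)=0$ and $\|e'(x)\|\le\omega(\|x\|)$. Consequently,

$$\|G(x)\|\le\|Px\|+\omega(\|x\|)\|x\|,\qquad(1-\omega(\|x\|))\|x\|\le\|Qx\|+\|G(x)\|. \tag{4.1}$$

### 4.1. Proof of Theorem 3.1

Condition (H3) is strongest near $x^*$. The first lemma lets us apply it at a point whose distance from $x^*$ is of the order of $\|G(x)\|$, which can be much smaller than $\|x\|$. Its first step is the usual proof of the constant rank theorem, a tool applied to rank-deficient least squares in [8].

**Lemma 4.1.** *Let $x\in D$ and $\omega(\|x\|)<1/2$. There is a point $\hat x$ of norm $\tau\le\|x\|$ such that*

$$F(\hat x)=F(x),\qquad\operatorname{im}F'(\hat x)=\operatorname{im}F'(x),\qquad(1-\omega(\tau)-\omega(\tau)^2)\,\tau\le\|G(x)\|.$$

**Proof.** The map $\Psi=G+Q=I+e$ is a local $C^1$ diffeomorphism on $D$. For a local inverse defined on a small ball, put $K=F\circ\Psi^{-1}$. We have $G\circ\Psi^{-1}=P$, and $\ker G'=\ker F'$ by Lemma 2.1. So $K'$ vanishes on $\ker A$. Hence $K$, and with it $K'$, takes equal values at points of the ball that differ by an element of $\ker A$. It follows that the level sets of $G$ are $C^1$ manifolds with tangent spaces $\ker F'$, on which $F$ and $\operatorname{im}F'$ are locally constant.

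Let $C$ be the connected component of $x$ in the compact set $\{y:\|y\|\le\|x\|,\ G(y)=G(x)\}$. Both $F$ and $\operatorname{im}F'$ are constant on $C$. Let $\hat x$ be a point of least norm in $C$. Then $\hat x\perp\ker F'(\hat x)$. Otherwise the level set would contain a short arc from $\hat x$ along which the norm decreases, and this arc would lie in $C$.

Lemma 2.1 now gives $\|Q\hat x\|\le\omega(\tau)\tau$, so $\|P\hat x\|\ge(1-\omega(\tau)^2)\tau$. Finally, $\|G(x)\|=\|G(\hat x)\|\ge\|P\hat x\|-\omega(\tau)\tau$. $\square$

For $\omega(\tau)<1/2$, define the continuous function

$$\nu(\tau)=\frac{c\,\omega(\tau)/\tau+2\omega(\tau)^2}{1-\omega(\tau)-\omega(\tau)^2},\qquad\nu(0)=c\,\omega'(0).$$

**Lemma 4.2.** *Let $x\in D$ and $\omega(\|x\|)\le\varepsilon<1/2$, and take $\tau$ from Lemma 4.1. Let $s$ be a step (1.2) from $x$ with forcing term $\lambda$, and let*

$$1+q\ge(1+\lambda)(1+\nu(\tau))\frac{1+\varepsilon}{1-\varepsilon}. \tag{4.2}$$

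*Then*

$$\|s\|\le\frac{1+q}{1+\varepsilon}\|G(x)\|,\qquad\|Qs\|\le\varepsilon\|s\|. \tag{4.3}$$

*If $\theta\in[0,1]$, $x+\theta s\in D$ and $\varepsilon'\ge\max\{\varepsilon,\omega(\|x+\theta s\|)\}$, then*

$$\|G(x+\theta s)\|\le(1-\theta+\theta q)\|G(x)\|+\theta(\varepsilon'-\varepsilon)\|s\|. \tag{4.4}$$

*Condition (4.2) holds whenever $1+q\ge(1+\lambda)(1+\alpha)(1+\varepsilon)/(1-2\varepsilon)$.*

**Proof.** Write $J=F'(x)$, $\hat J=F'(\hat x)$, $g=\|G(x)\|$, $a=\omega(\tau)$, $\nu=\nu(\tau)$ and $M=(1+\nu)/(1-\varepsilon)$. Then $s=-p+b$, where $p=J^\dagger F(x)$ and $b=J^\dagger r$.

By Lemma 4.1, $JJ^\dagger=\hat J\hat J^\dagger$. Hence

$$E:=A^\dagger(I-JJ^\dagger)F(x)=A^\dagger(I-\hat J\hat J^\dagger)\big(F(\hat x)-\hat J\hat x\big).$$

Condition (H3) gives $\|F(\hat x)-\hat J\hat x\|\le c+2a\tau$. By Lemmas 2.1 and 4.1,

$$\|E\|\le a(c+2a\tau)\le\nu g .$$

Since $A^\dagger Jp=G(x)-E$ and $p\perp\ker J$, Lemma 2.1 gives $\|p\|\le Mg$.

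We claim that $\|b\|\le\lambda Mg$. Under (1.3) this is immediate. Under (1.4) we have $c=0$ and $\|b\|\le\lambda\|F(x)\|/\|J\|$. The vector $F(x)$ is the orthogonal sum of $AG(x)$ and $(I-AA^\dagger)(F(\hat x)-A\hat x)$, and the latter has norm at most $a\tau$. Using Lemma 4.1, $g\le\|AG(x)\|$ and $1-a-a^2\ge1/4$, we get

$$\|F(x)\|\le\Big(1+\frac{a^2}{2(1-a-a^2)^2}\Big)\|AG(x)\|\le(1+\nu)\|A\|\,g .$$

Also $\|J\|\ge(1-\varepsilon)\|A\|$, because $\|A\|\ge1$. The claim follows.

Thus $\|s\|\le(1+\lambda)Mg$. Since $s\perp\ker J$, this proves (4.3). Next, $G(x)+Ps=E+(A^\dagger J-P)p+Pb$, so

$$\|G(x)+Ps\|+\varepsilon\|s\|\le[\nu+(2\varepsilon+\lambda+\lambda\varepsilon)M]\,g=[(1+\lambda)(1+\varepsilon)M-1]\,g\le qg .$$

Together with $\|e(x+\theta s)-e(x)\|\le\theta\varepsilon'\|s\|$, this gives (4.4).

The last assertion follows from $1+\nu\le(1+\alpha)/(1-\varepsilon-\varepsilon^2)$ and $(1-\varepsilon)(1-\varepsilon-\varepsilon^2)\ge1-2\varepsilon$. $\square$

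**Proof of Theorem 3.1.** Put $T_n=(u_n+v_n)/9$ and $\varepsilon_n=\omega(u_n+v_n)/9$. Then $T_n<R/9$ and $\omega(T_n)\le\varepsilon_n\le1/9$. We show by induction that

$$\|x_n\|<T_n,\qquad14\|Qx_n\|\le u_n,\qquad14\|G(x_n)\|\le(1+3\varepsilon_n)v_n. \tag{4.5}$$

For $n=0$ this follows from (4.1). Assume (4.5) for some $n$, and apply Lemma 4.2 with

$$\varepsilon=\varepsilon_n,\qquad q=\mu_n+(1+\mu_n)\frac{3\varepsilon}{1-2\varepsilon}.$$

The ratio $(1+3\varepsilon)/(1-2\varepsilon)$ is at most $12/7$, and also at most $1+9\varepsilon$. Therefore

$$(1+3\varepsilon)q\le\mu_n+(1+\mu_n)\big(3+\tfrac{36}7\big)\varepsilon\le\mu_n+9(1+\mu_n)\varepsilon=v_{n+1}/v_n,$$

so that $14q\|G(x_n)\|\le v_{n+1}$. By (4.3),

$$14\|s_n\|\le(1+\mu_n)(1+9\varepsilon)v_n=v_n+v_{n+1},\qquad14\|Qs_n\|\le2\varepsilon(1+\mu_n)v_n\le w_n. \tag{4.6}$$

Let $\varepsilon'=\max\{\varepsilon_n,\varepsilon_{n+1}\}$ and $T=\max\{T_n,T_{n+1}\}$. If $\varepsilon'>\varepsilon_n$, then

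$$u_n+v_n<u_{n+1}+v_{n+1}\le u_n+2v_{n+1},$$

and so $14\|s_n\|\le3v_{n+1}$. In all cases, therefore, $14(\varepsilon'-\varepsilon_n)\|s_n\|\le3\varepsilon_{n+1}v_{n+1}$.

Consider any point $x=x_n+\theta s_n$ with $\theta\in[0,1]$ and $\|x\|\le T$. By (4.4) and (4.6),

$$\begin{aligned}14\|G(x)\|&\le(1-\theta)(1+3\varepsilon_n)v_n+\theta(1+3\varepsilon_{n+1})v_{n+1},\\ 14\|Qx\|&\le(1-\theta)u_n+\theta u_{n+1}.\end{aligned}$$

Now (4.1) yields

$$\|x\|\le\frac98\cdot\frac43\cdot\frac9{14}\,[(1-\theta)T_n+\theta T_{n+1}]=\frac{27}{28}\,[(1-\theta)T_n+\theta T_{n+1}]<T .$$

The segment from $x_n$ to $x_{n+1}$ thus never meets the sphere of radius $T$. We may take $\theta=1$, which gives (4.5) for $n+1$.

By (2.2) and (4.6), the iterates converge to a point $z$ with $\|z\|\le R/9$, and (3.1) holds. By (4.5), $G(z)=0$. Lemma 4.1 at $z$ then gives $\tau=0$. Hence $F(z)=F(0)$ and $\operatorname{im}F'(z)=\operatorname{im}A$. By (H1), $F(0)\perp\operatorname{im}A$, so $z\in Z$. $\square$

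### 4.2. Proof of Theorem 3.2

The lower bound is Theorem 3.1. For the upper bound we construct a problem whose iterates reproduce (2.1) exactly.

It suffices to show that $r_{\rm opt}\le2\sqrt2\,t$ for each $t>\rho$, and we may assume that $2\sqrt2\,t<R$. In $\mathbb R^2$ put

$$x_n=2\big(u_n,(-1)^nv_n\big).$$

Then $\|x_0\|=2\sqrt2\,t$ and $\|x_n\|\ge\sqrt2(u_n+v_n)$. Since $t$ is not admissible, there is a first $N\ge1$ with $\|x_N\|\ge R$. The points $x_0,\dots,x_N$ are distinct, because $u_n$ increases strictly.

Let $e_2=(0,1)$. For $n<N$ define

$$\kappa_n=\omega(u_n+v_n),\qquad a_n=\big((-1)^{n+1}\kappa_n,\ 1+\kappa_n\big),\qquad d_n=\frac{a_n}{\|a_n\|^2}-e_2 .$$

By the convexity of $\omega$,

$$\|d_n\|=\frac{\|a_n-e_2\|}{\|a_n\|}<\sqrt2\,\kappa_n\le\omega(\|x_n\|).$$

Choose smooth functions $b_n$ with values in $[0,1]$ and $b_n(x_n)=1$. Take their supports compact, pairwise disjoint, and contained in $\{x\in D:\omega(\|x\|)>\|d_n\|\}$. For $\sigma>0$ set

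$$F(x)=\langle e_2,x\rangle+\sum_{n<N}\sigma\,b_n(x)\sin\frac{\langle d_n,x-x_n\rangle}{\sigma}.$$

On the support of $b_n$ we have $\|\nabla F-e_2\|\le\|d_n\|+\sigma\sup\|\nabla b_n\|$. Elsewhere $F(x)=\langle e_2,x\rangle$. Hence (H) holds for small $\sigma$, with $x^*=0$, $\beta=1$ and $c=0$.

At $x_n$ we have $F(x_n)=2(-1)^nv_n$ and $F'(x_n)^\dagger=a_n$. The residual $r_n=-\lambda_nF(x_n)$ satisfies both (1.3) and (1.4). By (2.1), it leads to the point

$$x_n-2(-1)^n(1+\lambda_n)v_n\,a_n=x_{n+1}.$$

The iterates therefore leave $D$ at step $N$, and $r_{\rm opt}\le2\sqrt2\,t$. The last assertion of the theorem follows from Lemma 2.3(b). $\square$

**Remark 4.3.** A larger domain does not prevent this failure. Suppose that $\omega$ is convex on $[0,\infty)$ and $\omega(R)=1$. Continue the construction in $\mathbb R^2$ up to the first $n$ with $u_n+v_n\ge R$. There $\omega(\|x_n\|)>1$, so we may prescribe $d_n=-e_2$. Then (H3) holds on all of $\mathbb R^2$, and the iterates stop at a point where $F'=0$ and $F\ne0$.

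### 4.3. Proof of Theorem 3.3

Put $\varepsilon=\Delta/8\le1/8$ and $q=1-2\varepsilon$. Choose $T$ with $\frac95\|x_0\|<T<\zeta(\varepsilon)$. Since

$$(2-8\varepsilon)(1+\varepsilon)\le(2-2\varepsilon)(1-2\varepsilon),$$

Lemma 4.2 applies with this $q$, and with $\varepsilon'=\varepsilon$, on the closed ball of radius $T$.

Follow the polygon through $x_0,x_1,\dots$ as long as it stays in that ball. At a point $x=x_n+\theta s_n$ of it, (4.3) and (4.4) give

$$\|Qx\|\le\|Qx_n\|+2\varepsilon\theta\|G(x_n)\|,\qquad\|G(x)\|\le(1-2\varepsilon\theta)\|G(x_n)\|.$$

Thus $\|Qx\|+\|G(x)\|$ never exceeds its value at $x_0$. By (4.1),

$$\|x\|\le\tfrac87\big(\sqrt2+\tfrac18\big)\|x_0\|\le\tfrac95\|x_0\|<T .$$

So the polygon never reaches the boundary of the ball. Consequently $\|G(x_n)\|\le q^n(1+\varepsilon)\|x_0\|$ and $\|s_n\|\le2q^n\|x_0\|$. This proves convergence and (3.2). As in Section 4.1, $G(z)=0$ implies $z\in Z$.

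Now let $c=0$. In this case (4.1) and Lemmas 4.1 and 4.2 remain valid, with the same proofs, if $\omega$ is replaced by a constant $\varepsilon<1/2$. We have $F(z)=0$ and $\operatorname{rank}F'(z)=\operatorname{rank}A$, and $F'$ is continuous. So, for any small $\varepsilon>0$, these results apply on a small ball centered at $z$. Let $G_z$ and $Q_z$ be the corresponding maps.

Fix $\lambda'\in(\limsup_k\lambda_k,1)$, and take $\varepsilon$ so small that $q':=(1+\lambda')(1+\varepsilon)/(1-2\varepsilon)-1<1$. For large $n$,

$$\|G_z(x_{n+1})\|\le q'\|G_z(x_n)\|,\qquad\|Q_z(x_n-z)\|\le\sum_{k\ge n}\varepsilon\|s_k\|\le\frac{2\varepsilon}{1-q'}\|G_z(x_n)\|.$$

By (4.1),

$$\|x_{n+1}-z\|\le q'\,\frac{1+\varepsilon}{1-\varepsilon}\Big(1+\frac{2\varepsilon}{1-q'}\Big)\|x_n-z\|$$

for large $n$. Letting $\varepsilon\to0$ and then $\lambda'\downarrow\limsup_k\lambda_k$ gives (3.3). $\square$

### 4.4. Proof of Theorem 3.4

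(a) Choose $T\in(t,t_*)$ and put $\varepsilon=\omega(T)$. Then $\varepsilon<\varepsilon_*\le1/3$, and the first of these inequalities is equivalent to

$$(1+\lambda)(1+\nu(0))\frac{1+\varepsilon}{1-\varepsilon}<2 .$$

By continuity, there are $q\in(0,1)$ and $\tau_0\in(0,T)$ such that (4.2) holds for all $\tau\le\tau_0$. Choose $d>0$ with $4d\le\tau_0$ and $t+4d/(1-q)<T$.

The map $G$ vanishes on $Z$, and $\|G'\|\le2$ on $D$. Hence $\|G(x_0)\|\le2d$. Suppose that $\|x_k\|<T$ and $\|G(x_k)\|\le2dq^k$ for $k\le n$. At each of these points Lemma 4.1 gives $\tau\le2\|G(x_k)\|\le\tau_0$. So (4.3) gives $\|s_k\|\le4dq^k$, whence $\|x_{n+1}\|<T$. Then (4.4) gives $\|G(x_{n+1})\|\le2dq^{n+1}$. By induction the iterates converge to a zero $z$ of $G$ with $\|z\|\le T$, and $z\in Z$ as before.

(b) We construct a cycle of length two, the classical device for showing that a Newton radius is optimal (see [12]). Here the cycle straddles the solution set away from $x^*$.

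Fix $t_1\in(t_*,t)$, so that $\omega(t_1)>\varepsilon_*$. Choose $\lambda'\in[0,\lambda]$ and $\ell\in[0,\omega'(0)]$ such that

$$B:=(1+\lambda')(1+c\ell)<2,\qquad k_0:=\frac{2-B}{2+B}<\omega(t_1).$$

If $\Delta_0>0$, the right endpoints of the two intervals will do. Otherwise $B$ can be taken as close to $2$ as needed. When $c=0$ we may take $\ell=0$.

Choose a smooth, odd, compactly supported function $\psi$ with

$$\psi(1)=1,\qquad\psi'(1)=-1,\qquad k_0\sup|\psi'|<\omega(t_1).$$

This is possible because $\sup|\psi'|$ can be made arbitrarily close to $1$. Let $b:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,t_1]$ and equal to $1$ near $t$. For $x=(\xi,y)$, small $\sigma>0$ and $k$ near $k_0$, set

$$f(x)=y+k\sigma\,b(\xi)\,\psi(y/\sigma),\qquad F=\big(f,\ c+\tfrac12\ell f^2\big).$$

The rows of $F'$ are $\nabla f$ and $\ell f\nabla f$. So (H1) and (H2) hold with $x^*=0$ and $\beta=1$. The set $Z$ contains all points of $D$ with $y=0$.

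We check (H3). If $\xi\le t_1$ or $y/\sigma\notin\operatorname{supp}\psi$, then $\|F'(x)-A\|=\ell|y|\le\omega(\|x\|)$. At all other points $f=O(\sigma)$ uniformly, and

$$\|F'(x)-A\|\le k\sup|\psi'|+O(\sigma)<\omega(t_1)\le\omega(\|x\|)$$

for $\sigma$ small and $k$ close to $k_0$.

Let $x_\pm=(\sqrt{t^2-\sigma^2},\pm\sigma)$. For small $\sigma$ we have $f(x_\pm)=\pm(1+k)\sigma$ and $\nabla f(x_\pm)=(1-k)e_2$. With the residual $r=-\lambda'F(x_\pm)$, the step from $x_\pm$ is $\mp\sigma\,\Phi(k,\sigma)\,e_2$, where

$$\Phi(k,\sigma)=(1+\lambda')\,\frac{1+k}{1-k}\cdot\frac{1+c\ell+\frac12\ell^2(1+k)^2\sigma^2}{1+\ell^2(1+k)^2\sigma^2}.$$

We have $\Phi(k_0,0)=2$ and $\partial_k\Phi(k_0,0)>0$. By the implicit function theorem, $\Phi(k,\sigma)=2$ has a solution $k=k(\sigma)$ that tends to $k_0$ as $\sigma\to0$. For this $k$ the method exchanges $x_+$ and $x_-$. Taking also $\sigma\le d$ completes the proof. $\square$

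## 5. Numerical Examples

In all examples $x^*=0$, $\beta=1$ and $c=0$.

**Example 5.1.** Let $f(\xi,y)=y+\xi y$ and $F=(f,f^2/2)$ on $U(0,2/5)$. The derivative has rank one, and the zeros form the segment $y=0$. By Proposition 2.2, [1, Theorem 3.1] does not apply. We have $\|\nabla f-e_2\|=\|x\|$ and $\|f\nabla f\|\le\frac94\|x\|$, so (H3) holds with $\omega(t)=5t/2$. For $\lambda_n\le\lambda<1$, Theorem 3.3 gives convergence from the ball of radius $(1-\lambda)/36$.

**Example 5.2.** Let the forcing terms alternate between $10$ and $1/20$. For $\eta=1/100$, two consecutive factors in Lemma 2.3(a) have product $10.11\cdot0.0605<1$. Hence $\rho>0$.

Next let $\lambda_n=1$ for $n<N$ and $\lambda_n=0$ for $n\ge N$. Then (2.3) reduces to $(1+\delta)^N=2(1-\delta)$, so $\delta\sim(\ln2)/N$. For $\omega(t)=L_0t$ and $R=1/L_0$, the optimal radius is of exact order $1/(NL_0)$.

**Example 5.3.** Let $\omega(t)=t$, $R=1$ and $\lambda_n=(n+1)^2/(n+2)^2$. Since $\lambda_n\to1$, we have $\delta=0$, and Theorem 3.2 gives $r_{\rm opt}=0$.

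Injective problems behave differently. For them,

$$\|x-F'(x)^\dagger F(x)\|=\|F'(x)^\dagger(F'(x)x-F(x))\|\le\frac{2\|x\|^2}{1-\|x\|}.$$

Under (1.3), and for $\|x_n\|\le1/2$, it follows that

$$\|x_{n+1}\|\le(\lambda_n+8\|x_n\|)\|x_n\|\le\lambda_n(1+32\|x_n\|)\|x_n\|.$$

If $\|x_0\|\le1/200$, then $\exp(64\|x_0\|\pi^2/6)<2$, and induction gives $\|x_n\|\le2\|x_0\|/(n+1)^2$. Thus the same forcing sequence has a positive radius for injective problems and radius zero for the whole class.

**Example 5.4.** Let $0\le\lambda<1$. For $L=L_0=1$ and $\theta=0$, the radius in [1] is $2(1-\lambda)/3$. We show that without (1.6) no radius above $(1-\lambda)/2$ is possible, even if (1.5) holds with $h'(t)=t-1$.

Fix $k\in(3/4,1)$. Put $t_0=(1-\lambda)/(2k)$ and $b(t)=(kt_0/\pi)\sin(\pi t/t_0)$. Choose smooth, odd, compactly supported functions $\psi_1,\chi_1$ with

$$\psi_1(1)=1,\quad\psi_1'(1)=0,\quad\chi_1(1)=0,\quad\chi_1'(1)=1,\quad|\psi_1'|+|\chi_1'|\le k^{-1/2}.$$

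For this, take $\psi_1$ constant near $\pm1$ and let $\chi_1$ be supported there. For small $\sigma>0$ put $\psi(\varphi)=\sin\sigma\,\psi_1(\varphi/\sigma)$ and $\chi(\varphi)=\sigma\cos\sigma\,\chi_1(\varphi/\sigma)$. In polar coordinates $(t,\varphi)$ on the unit disk, with $|\varphi|\le\pi$, define

$$F=t\sin\varphi+t\,b(t)\psi(\varphi)-kt^2\chi(\varphi).$$

The radial and angular components of $\nabla F-e_2$ are

$$(tb)'\psi-2kt\chi\qquad\text{and}\qquad b\psi'-kt\chi'.$$

Both vanish at $t=0$. Their derivatives in $t$ are bounded in modulus by $O(\sigma)$ and $\sqrt k$, respectively. For small $\sigma$, therefore, $F$ is continuously differentiable and satisfies (H) with $\omega(t)=t$, as well as (1.5).

At the points $(t_0,\pm\sigma)$ we have $F=\pm t_0\sin\sigma$ and $\nabla F=(1-kt_0)e_2=\frac{1+\lambda}2e_2$. With $r_n=-\lambda F(x_n)$, which satisfies both (1.3) and (1.4), the method exchanges these two points. Finally, $t_0\to(1-\lambda)/2$ as $k\to1$.

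## 6. Conclusion

For systems of constant rank, a convex center-majorant condition at one least squares solution supports a quantitative local theory of the inexact Gauss-Newton method that includes nonisolated solutions. For zero residual, the recursion (2.1) determines the optimal radius up to an absolute factor, for every forcing sequence. For constant forcing terms, the distance up to which solutions attract uniformly is given exactly by Theorem 3.4, also for nonzero residual. We have not determined the exact value of $r_{\rm opt}$, nor its order when the residual is nonzero and the forcing terms vary.
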